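\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Discrete energy, homometry and the dimension of data sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the dimension of a data set can be read from its covariance matrix and its discrete energies. For $d\ge3$, $0<k\le(d-2)/2$ and $\epsilon>0$, we construct two families of finite subsets of $[0,1]^d$ with exactly the same covariance matrices and the same discrete $s$-energies for every $s$. The first has all but a proportion $\epsilon$ of its points on a set of Minkowski dimension $k$. The second has a vanishing proportion of its points on any compact set of dimension less than $2k$. The families converge to homometric measures, that is, measures with the same Fourier modulus, and for such measures the factor $2$ is optimal. More generally, for every $0<q\le\infty$ we find the largest possible ratio between the R\'enyi dimensions of order $q$ of two compactly supported homometric probability measures. One pair is extremal for all $q$ at once. We also obtain a singular measure of dimension $d/2$ that is homometric to an absolutely continuous one.
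\end{abstract}

\section{Introduction}

A large data set is usually known through a few summary statistics, and one of the first things asked of them is the dimension of the data. Principal Component Analysis (PCA) answers with the covariance matrix, which sees only linear structure. Betti et al.\ \cite{B} proposed to supplement it with the discrete energies
\[
I_s(P_n)=n^{-2}\sum_{x,x'\in P_n,\ x\ne x'}|x-x'|^{-s},\qquad |P_n|=n.
\]
They showed that if the $s$-energies stay bounded and $k<s$, then only $O(n^{2k/(s+k)})$ of the points lie on a set that can be covered by $O(\delta^{-k})$ balls of radius $\delta$ for every $\delta\le1$ (\cite[Theorem 4]{B}).

This estimate uses one value of $s$ at a time. The whole function $s\mapsto I_s(P_n)$ contains much more information, since it determines every distance and its multiplicity. One may hope that this function, together with PCA, locates the dimension at which the data begins to concentrate. We show that it does not. For distributions, we also determine exactly how much ambiguity remains when the energies are known after every linear change of the features.

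A Cantor set gives a first indication of the problem. Let $\lambda$ be the natural measure on the numbers whose base $7$ digits lie in $\{0,1,3\}$, and let $\widetilde\lambda$ be its reflection. Then $\lambda*\lambda$ and $\lambda*\widetilde\lambda$ have the same variance and the same energies. The digit set has six sums and seven differences, so the two supports have dimensions $\log6/\log7$ and $1$. This classical device, the reflection of a positive factor, cannot change the information dimension by a factor greater than $3/2$ (Subsection \ref{reflect}).

A more extreme effect appears in the following hypothetical example. Two stores each make $35$ sales in a repeating $21$-day cycle. The first makes seven sales on each of the days $0,1,4,14,16$. The second makes fifteen sales on day $0$ and one on each of the other twenty days. In both stores, $245$ ordered pairs of sales have lag $0$, and $49$ have any given nonzero lag modulo $21$. Yet one store is active every day, and the other on about $\sqrt{21}$ days. Our construction repeats this effect at every scale. The difficulty is to remove the periodicity and the repeated points while keeping the statistics exactly equal.

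Structures with the same differences are called homometric, and their study goes back to Patterson \cite{P}. Rosenblatt and Seymour \cite{RS} described finite homometric pairs through factorizations $a*b$ and $a*\widetilde b$ with signed factors, a form that we use. Jiao, Stillinger and Torquato \cite{JST} studied non-congruent configurations with the same distances. Closest in spirit is the work of Baake and Grimm \cite{BG}, who gave infinite binary sequences with the same diffraction and any entropy in $[0,\log2]$. That entropy counts patterns, and does not measure concentration in space. Discrete Hausdorff dimension originates in \cite{IRU}, and Nathan \cite{N} related it to the energies of limiting measures. We are not aware of an earlier determination of how far apart the dimensions of homometric measures can be.

\subsection{Structure of the paper}

Section \ref{basics} contains the definitions and statements. The results on measures are proved in Section \ref{proofs}, and the result on finite sets in Section \ref{finite}.

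\medskip
{\bf Theoretical results:} Theorem \ref{sets} gives finite sets in $\R^d$ with identical energies and covariance that concentrate in dimensions $k$ and $2k$, provided $2k\le d-2$. Theorem \ref{bound} bounds the ratio of the R\'enyi dimensions of homometric measures, using only standard entropy inequalities. Theorem \ref{measures} shows that all of these bounds are attained by a single pair.

\medskip
{\bf Examples:} Subsection \ref{examples} treats random samples and hyperplanes. It also shows that no factor independent of $d$ is possible for unbounded distributions if only the Euclidean energies are given.

\medskip
{\bf Future directions:} Three questions remain open. Our $k$-dimensional compact set carries a proportion $1-\epsilon$ of the mass, and we do not know whether it can carry all of it. Our finite sets have the same distances, and we do not know whether they can have the same difference vectors. Finally, we prove that the factor $2$ is optimal for families with homometric limits. Equality of the energies and covariance alone may permit a larger factor.

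\section{Homometry and concentration of data sets}\label{basics}

\subsection{Definitions and core results}

Let $\mathcal P=\{P_n\}$ be a family of subsets of $[0,1]^d$ with $|P_n|=n$, where $n$ runs through an infinite set of integers. Its discrete Hausdorff dimension, as in \cite{B}, is
\[
\dim_{\mathcal H}(\mathcal P)=\sup\{s\in[0,d]:\sup_nI_s(P_n)<\infty\}.
\]
We say that $\mathcal P$ \emph{converges} to $\mu$ if the uniform probability measures on $P_n$ converge weakly to $\mu$. We write $I_s(\mu)=\iint|x-x'|^{-s}d\mu(x)d\mu(x')$ and $\widetilde\mu(E)=\mu(-E)$. The closed $\eta$-neighborhood of $F$ is $F^\eta$, and $\Z_N=\Z/N\Z$.

\begin{definition}
Two probability measures on $\R^d$, $\Z$ or $\Z_N$ are \emph{homometric} if $\mu*\widetilde\mu=\nu*\widetilde\nu$, or equivalently $|\widehat\mu|=|\widehat\nu|$.
\end{definition}

If $X,X'$ are independent with law $\mu$, then $\mu*\widetilde\mu$ is the law of $X-X'$. Thus compactly supported homometric measures have the same covariance, and $I_s(T\mu)=I_s(T\nu)$ for all $s$ and all invertible linear maps $T$. Conversely, these equalities imply homometry if $I_s(\mu)<\infty$ for some $s>0$. Indeed, $I_s(T\mu)$ is the moment generating function of $-\log|T(X-X')|$, and letting $T$ tend to a map of rank one recovers $\mathbb E\cos(2\pi\xi\cdot(X-X'))=|\widehat\mu(\xi)|^2$.

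We begin with the statement about finite sets.

\begin{theorem}\label{sets}
Let $d\ge3$, $0<k\le(d-2)/2$ and $0<\epsilon<1$. There are families $\mathcal P=\{P_n\}$ and $\mathcal Q=\{Q_n\}$ in $[0,1]^d$, indexed by the same infinite set of sizes $n$, with the following properties.
\begin{enumerate}
\item[(i)] $P_n$ and $Q_n$ have the same covariance matrix and the same multiset of distances. In particular, $I_s(P_n)=I_s(Q_n)$ for every $s$.
\item[(ii)] $\mathcal P$ and $\mathcal Q$ converge to homometric measures, and $\dim_{\mathcal H}(\mathcal P)=\dim_{\mathcal H}(\mathcal Q)=k$.
\item[(iii)] There is a compact set $E$ of Minkowski dimension $k$ such that $|P_n\cap E|\ge(1-\epsilon)n$ for every $n$.
\item[(iv)] If compact sets $F_n$ converge in the Hausdorff metric to a compact set $F$ of Hausdorff dimension less than $2k$, then $|Q_n\cap F_n|=o(n)$. This includes $F_n=F^{\eta_n}$ for any $\eta_n\to0$.
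\end{enumerate}
\end{theorem}

The estimate of \cite{B} shows that $\mathcal Q$ does not concentrate in dimension less than $k$. In fact it does not concentrate in dimension less than $2k$. But no criterion based on the energies and the covariance can certify this beyond dimension $k$, since the criterion would apply equally to $\mathcal P$.

To describe the extent of this phenomenon, we recall the R\'enyi, or generalized, dimensions (see \cite{HP}). If a random variable $U$ takes finitely many values, with probabilities $\pi_i$, set
\[
H_q(U)=\frac1{1-q}\log\sum_i\pi_i^q,\qquad 0<q\le\infty,
\]
where the cases $q=1,\infty$ are defined by continuity. We use the same notation for the law of $U$. Let $[x]_\delta=\lfloor x/\delta\rfloor$, taken coordinatewise. If $X$ has a compactly supported law $\mu$, put
\[
H_q(\mu,\delta)=H_q([X]_\delta),\qquad D_q(\mu)=\lim_{\delta\to0}\frac{H_q(\mu,\delta)}{\log(1/\delta)},
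\]
when the limit exists. Here $D_1$ is the information dimension and $D_2$ is the correlation dimension. Define
\[
c(q)=\begin{cases}2,&0<q\le4/3,\\[2pt] \dfrac{q}{2(q-1)},&4/3\le q\le2,\\[8pt] 2(1-1/q),&2\le q\le\infty.\end{cases}
\]

\begin{theorem}\label{bound}
Let $\mu,\nu$ be compactly supported homometric probability measures on $\R^d$.
\begin{enumerate}
\item[(i)] For every compact $E$, some translate $F$ of $E-E$ has $\nu(F)\ge\mu(E)^2$. The upper Minkowski dimension of $F$ is at most twice that of $E$.
\item[(ii)] For all $0<q\le\infty$ and $\delta>0$, we have $H_q(\nu,\delta)\le c(q)H_q(\mu,\delta)+O_d(1)$. Hence $D_q(\nu)\le c(q)D_q(\mu)$ whenever both exist.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\mathcal P,\mathcal Q$ converge to homometric measures $\mu,\nu$, and that Theorem \ref{sets}(iii) holds. Then $\mu(E)\ge1-\epsilon$, so there is a compact $F$ of upper Minkowski dimension at most $2k$ with $\nu(F)\ge(1-\epsilon)^2$. If $\eta_n\to0$ slowly enough, then $\liminf|Q_n\cap F^{\eta_n}|/n\ge(1-\epsilon)^2$. Thus the number $2k$ in Theorem \ref{sets} cannot be increased.
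\end{remark}

Our core result is that the constants $c(q)$ are all attained.

\begin{theorem}\label{measures}
Let $d\ge1$, $0<k\le d/2$ and $0<\epsilon<1$. There are homometric probability measures $\mu,\nu$ on $[0,1]^d$ with the following properties.
\begin{enumerate}
\item[(i)] For all $0<q\le\infty$,
\[
D_q(\mu)=k,\qquad D_q(\nu)=\begin{cases}2k,&q\le4/3,\\[2pt] \dfrac{k}{2(1-1/q)},&q\ge4/3.\end{cases}
\]
Thus the ratio of the larger dimension to the smaller is $c(q)$ for every $q$.
\item[(ii)] There is a compact set $E$ of Minkowski dimension $k$ with $\mu(E)\ge1-\epsilon$, and countably many translates of $E$ carry all of $\mu$. On the other hand, $\nu$ vanishes on every Borel set of Hausdorff dimension less than $2k$.
\item[(iii)] If $k=d/2$, then $\nu$ has a density that belongs to $L^q$ for all $1\le q<4/3$.
\end{enumerate}
\end{theorem}

\begin{remark}
Neither number in (iii) can be improved. If $\mu$ charges a compact set of upper Minkowski dimension less than $d/2$, then $\nu$ charges a Lebesgue null set, by Theorem \ref{bound}(i). If $\nu$ had an $L^q$ density with $4/3<q\le2$, then $D_q(\nu)=d>c(q)d/2$, contrary to Theorem \ref{bound}(ii).
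\end{remark}

The main step in the construction transfers homometry from a cyclic group to the integers, with only a logarithmic loss in length. For a finitely supported $f:\Z\to\R$, write $\overline f(r)=\sum_{x\equiv r\bmod N}f(x)$.

\begin{lemma}\label{transfer}
Let $N$ be a sufficiently large odd integer, $L=\lceil\log N\rceil$ and $R=L^2N$. Let $\alpha,\beta$ be homometric probability measures on $\Z_N$. Then there are homometric probability measures $A,B$ on $\Z$, supported in $[-8R,8R]$ and with rational weights, such that
\[
\|\overline A-\alpha\|_1\le e^{-L^2/5},\qquad \|\overline B-\beta\|_1\le e^{-L^2/5}.
\]
\end{lemma}

\subsection{Examples}\label{examples}

\subsubsection{Difference sets and hyperplanes}

Singer \cite{S} proved that if $p$ is prime and $N=p^2+p+1$, then there is a set $S\subset\Z_N$ of size $p+1$ in which every nonzero residue occurs exactly once as a difference. Put
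\begin{equation}\label{singer}
\alpha=\frac{\mathbf 1_S}{p+1},\qquad \beta=t\mathbf 1_{\{0\}}+\frac{1-t}{N},\qquad t=\frac{\sqrt p}{p+1}\approx N^{-1/4},
\end{equation}
where $\approx$ denotes equality up to constant factors. At every nonzero frequency $|\widehat\alpha|=t=\widehat\beta$, so $\alpha$ and $\beta$ are homometric.

By Theorem \ref{bound}(i), if a measure gives mass $\theta$ to a hyperplane, then a homometric measure gives mass at least $\theta^2$ to a parallel one. This exponent is sharp. Indeed, apply Lemma \ref{transfer} to \eqref{singer}. The largest atom of $B$ has mass $N^{-1/4+o(1)}$, and all atoms of $A$ have mass $O(N^{-1/2})$. Now take the products of $A$ and $B$ with Lebesgue measure on $[0,1]^{d-1}$.

\subsubsection{Random samples}

Draw independent samples from the two measures of Theorem \ref{measures}. By the strong law for $U$-statistics, the discrete $s$-energies of a sample converge almost surely to the $s$-energy of its law, finite or not (\cite[Theorem 3.3]{N}). Hence both families have discrete Hausdorff dimension $k$, and their energies and covariances have the same limits after any fixed invertible linear map. This gives an asymptotic form of Theorem \ref{sets} in the full range $k\le d/2$.

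\subsubsection{Reflection of a positive factor}\label{reflect}

For independent, finitely valued $U,V$ in $\Z^d$, the sum-difference inequality \cite{T} states that
\[
H_1(U+V)\le3H_1(U-V)-H_1(U)-H_1(V).
\]
Since $H_1(U+V)\le H_1(U)+H_1(V)$, it follows that $H_1(U+V)\le\frac32H_1(U-V)$. After discretizing, we get $D_1(\lambda*\zeta)\le\frac32D_1(\lambda*\widetilde\zeta)$ for compactly supported probability measures $\lambda,\zeta$, whenever these dimensions exist. The pair in Theorem \ref{measures} therefore cannot be of this form.

\subsubsection{Energies without PCA}

Let $g$ be a standard Gaussian vector in $\R^d$. Let $U,V$ be independent of $g$, with chi-squared laws of parameters $d/2$ and $1/2$. Then $\sqrt U(g_1,0,\dots,0)$ lies on a line, and $\sqrt Vg$ has a density in $\R^d$. In both cases the squared distance between two independent copies is distributed as a product of independent $\chi^2_1$ and $\chi^2_d$ variables. So the energies agree, although PCA separates these two unbounded distributions.

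\section{Proof of the results on measures from Section \ref{basics}}\label{proofs}

\subsection{Proof of Theorem \ref{bound}}

We use three standard facts, valid for $0<q\le\infty$.
\begin{enumerate}
\item[(a)] If each value of $V$ leaves at most $m$ possible values of $U$, then $H_q(U)\le H_q(V)+\log m$.
\item[(b)] If $U,V\in\Z^d$ are independent, then $H_q(U)\le H_q(U-V)\le H_q(U,V)=H_q(U)+H_q(V)$.
\item[(c)] $H_q(U)$ is nonincreasing in $q$, and $(1-1/q)H_q(U)$ is nondecreasing for $q>1$.
\end{enumerate}
For (a), merging atoms cannot increase $H_q$, and splitting each atom into $m$ parts increases it by at most $\log m$. For (b), the law of $U-V$ is an average of translates of the law of $U$. For (c), use Jensen's inequality and the identity $(1-1/q)H_q(U)=-\log\|\pi\|_{\ell^q}$.

Let $X,X'$ have law $\mu$ and $Y,Y'$ have law $\nu$, all independent. Then
\[
\int\nu(y+E-E)\,d\nu(y)=\PP(Y-Y'\in E-E)=\PP(X-X'\in E-E)\ge\mu(E)^2.
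\]
If $m$ balls of radius $\delta$ cover $E$, then $m^2$ balls of radius $2\delta$ cover $E-E$. This proves (i).

Each of $[X-X']_\delta$ and $[X]_\delta-[X']_\delta$ determines the other up to $2^d$ choices, and likewise for $Y,Y'$. By (a) and (b),
\[
H_q(\nu,\delta)\le H_q(\nu*\widetilde\nu,\delta)+O_d(1)=H_q(\mu*\widetilde\mu,\delta)+O_d(1)\le2H_q(\mu,\delta)+O_d(1).
\]
This settles $q\le4/3$. Next, the Cauchy--Schwarz inequality gives
\[
e^{-H_2(\mu,\delta)}\le\PP(\|X-X'\|_\infty<\delta)\le3^de^{-H_2(\mu,\delta)}.
\]
The same holds for $\nu$, so $H_2(\nu,\delta)=H_2(\mu,\delta)+O_d(1)$. For $4/3\le q\le2$, fact (c) gives $H_2\le H_q\le c(q)H_2$. For $q\ge2$ it gives $H_q\le H_2\le c(q)H_q$. In either case (ii) follows. \qed

\subsection{Proof of Lemma \ref{transfer}}

We factor $\alpha$ and $\beta$ with signed factors and cut off the factors, which preserves homometry exactly. We then restore positivity by adding a small, wide bump to each factor.

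\medskip
\emph{Factorization.} Write $\widehat f(\xi)=\sum_{x\in\Z_N}f(x)e^{-2\pi ix\xi/N}$. Since $N$ is odd and $|\widehat\alpha|=|\widehat\beta|$, we can choose numbers $\widehat v(\xi)$ of modulus one such that
\[
\widehat v(0)=1,\qquad \widehat v(-\xi)=\widehat v(\xi)^{-1},\qquad \widehat v(\xi)^2\widehat\beta(\xi)=\widehat\alpha(\xi).
\]
Put $\widehat u=\widehat\beta\,\widehat v$. Then $u,v$ are real functions on $\Z_N$, each has sum $1$, $|u|,|v|\le1$, and
\[
u*v=\alpha,\qquad u*\widetilde v=\beta.
\]

\emph{Cutoff.} Let $g(x)=L^{-1}e^{-\pi x^2/(LN)^2}$. Regard a function $f$ on $\Z_N$ as a periodic function on $\Z$, and put $f^\sharp=fg\mathbf 1_{[-R,R]}$. Let $\tau=e^{-L^2}$. We claim that if $f,f_1,f_2$ are real and bounded by $1$ in absolute value, then
\begin{gather}
\|\overline{f^\sharp}-f\|_1\le\tau,\label{cut1}\\
f_1*f_2\ge0\text{ on }\Z_N\quad\Longrightarrow\quad f_1^\sharp*f_2^\sharp\ge-\tau\text{ on }\Z.\label{cut2}
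\end{gather}
Poisson summation gives, uniformly in $y\in\R$ and $\sigma\ge1$,
\begin{equation}\label{poisson}
\sigma^{-1}\sum_{m\in\Z}e^{-\pi(m+y)^2/\sigma^2}=1+O(e^{-\pi\sigma^2}).
\end{equation}
Comparison with an integral gives $\sum_{|x|>R}g(x)\le Ne^{-\pi L^2}$. Since $N\le e^L$, these two estimates, with $\sigma=L$, prove \eqref{cut1}.

For \eqref{cut2}, use $y^2+(x-y)^2=x^2/2+2(y-x/2)^2$ and \eqref{poisson} with $\sigma=L/\sqrt2$. For every residue $r$,
\[
\sum_{y\equiv r\bmod N}g(y)g(x-y)=h(x)\bigl(1+O(e^{-\pi L^2/2})\bigr),\qquad h(x)=\frac{e^{-\pi x^2/(2L^2N^2)}}{\sqrt2L}\in(0,1].
\]
Multiply by $f_1(r)f_2(x-r)$, sum over $r$, and use the bound for the tail of $g$. We obtain
\[
(f_1^\sharp*f_2^\sharp)(x)=h(x)(f_1*f_2)(x)+O(Ne^{-\pi L^2/2}).
\]
As $\pi/2>1$, this proves \eqref{cut2} for large $N$.

\medskip
\emph{Positivity.} Let $w=(1/N)^\sharp$. This function is even, is positive exactly on $[-R,R]$, and has sum within $\tau$ of $1$. Let $\chi$ be the uniform probability measure on $\Z\cap[-3R,3R]$, and put $G=w*\chi$. For $f\in\{u,v,\widetilde v\}$ we have $f*(1/N)=1/N$ on $\Z_N$. So \eqref{cut2} gives $f^\sharp*w\ge-\tau$, and therefore
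\begin{equation}\label{cross}
f^\sharp*G\ge-\tau\mathbf 1_{[-5R,5R]}.
\end{equation}
The function $G*G=(w*w)*(\chi*\chi)$ is even and is positive exactly on $[-8R,8R]$. We have $\chi*\chi\ge1/(49R)$ on $[-5R,5R]$, and $w*w$ has mass at least $1/4$ on $[0,2R]$. If $x\in[0,5R]$ and $y\in[0,2R]$, then $|x-y|\le5R$. Hence
\begin{equation}\label{cushion}
G*G\ge\frac1{200R}\quad\text{on }[-5R,5R].
\end{equation}

Set $\eta=e^{-L^2/4}$ and
\[
a=u^\sharp+\eta G,\qquad b=v^\sharp+\eta G,
\]
so that $\widetilde b=(\widetilde v)^\sharp+\eta G$. By \eqref{cut2} and \eqref{cross}, both $a*b$ and $a*\widetilde b$ are at least
\[
\eta^2\,G*G-3\tau\mathbf 1_{[-5R,5R]}.
\]
For large $N$ we have $\eta^2/(200R)>3\tau$. By \eqref{cushion}, both convolutions are then strictly positive at every integer of $[-8R,8R]$.

By \eqref{cut1}, $\|\overline a-u\|_1$ and $\|\overline b-v\|_1$ are less than $3\eta$. These conditions and positivity amount to finitely many strict inequalities. We may therefore perturb $a,b$ within $[-4R,4R]$ so that their values are rational. Since $\|u\|_1,\|v\|_1\le N$, the reductions of $a*b$ and $a*\widetilde b$ are within $O(N\eta)$ of $\alpha$ and $\beta$ in $\ell^1$. The two convolutions have the same sum $m=1+O(N\eta)$. Put $A=a*b/m$ and $B=a*\widetilde b/m$. Then
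\[
A*\widetilde A=m^{-2}\,a*\widetilde a*b*\widetilde b=B*\widetilde B,
\]
and the errors $O(N\eta)$ are at most $e^{-L^2/5}$ for large $N$. \qed

\subsection{Proof of Theorem \ref{measures}}\label{construction}

It suffices to construct compactly supported measures, since a similarity then moves both into $[0,1]^d$. Put $\kappa=k/d\le1/2$. For $j\ge1$ choose a prime $p_j\in(2^{j+j_0},2^{j+j_0+1})$. Let $N_j,S_j,\alpha_j,\beta_j$ be as in \eqref{singer}, and let $L_j,R_j,A_j,B_j$ be given by Lemma \ref{transfer}. Write $\theta_j=e^{-L_j^2/5}$, which decays faster than every power of $N_j$. Fix $j_0$ so large that the lemma applies, $\theta_j\le1/(4N_j)$ for all $j$, and $d\sum_j\theta_j<\epsilon$. From now on constants may depend on $d,k,j_0$.

Set
\[
M_j=\lceil N_j^{1/(2\kappa)}\rceil\ge N_j,\qquad \delta_j=(M_1\cdots M_j)^{-1},\qquad \delta_0=1.
\]
Then $L_j\approx\log M_j\approx j$, $\log(1/\delta_j)\approx j^2$, and
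\begin{equation}\label{scales}
\sum_{i\le j}\log N_i=2\kappa\log(1/\delta)+O(j)\qquad\text{for }\delta_j\le\delta<\delta_{j-1}.
\end{equation}
Let $X_j$ have law $A_j$ and $Y_j$ have law $B_j$, all independent, and put
\[
X=\sum_{j\ge1}\delta_jX_j,\qquad Y=\sum_{j\ge1}\delta_jY_j.
\]
Let $\mu$ and $\nu$ be the $d$-fold products of the laws of $X$ and $Y$. They are homometric, because $|\widehat{A_j}|=|\widehat{B_j}|$ for each $j$. The next lemma shows that the series converge and that the overlaps between digits are harmless.

\begin{lemma}\label{digits}
Let $Z_i$ be independent integer random variables with $|Z_i|\le8R_i$. Then $Z=\sum_i\delta_iZ_i$ is bounded, and for $\delta_j\le\delta<\delta_{j-1}$,
\[
H_q([Z]_\delta)=\sum_{i\le j}H_q(Z_i)+O(j\log(j+1)),
\]
uniformly in $q$ and in the laws of the $Z_i$.
\end{lemma}

\begin{proof}
Write $Z^{(j)}=\sum_{i\le j}\delta_iZ_i\in\delta_j\Z$. Since $R_i\delta_i\le L_i^2\delta_{i-1}$, we have
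\begin{equation}\label{tail}
|Z-Z^{(j)}|=O(j^2\delta_j).
\end{equation}
So each of $[Z]_\delta$ and $Z^{(j)}$ determines the other up to $O(M_j+j^2)=e^{O(j)}$ choices. The integer $Z^{(j)}/\delta_j$ is congruent to $Z_j$ modulo $M_j$, which leaves at most $16L_j^2+1$ choices for $Z_j$. Subtracting $\delta_jZ_j$ and repeating, we see that $Z^{(j)}$ determines $(Z_1,\dots,Z_j)$ up to $e^{O(j\log(j+1))}$ choices. Now apply (a) and the additivity in (b).
\end{proof}

\begin{proof}[Proof of (i)]
By (a), reduction modulo $N_j$ changes the entropies of $A_j$ and $B_j$ by $O(\log L_j)=o(\log N_j)$. Every atom of $\overline{A_j}$ has mass at most $2/p_j$. For fixed $0<q<1$,
\[
\sum_r\overline{A_j}(r)^q\le(p_j+1)^{1-q}+N_j\theta_j^q=O_q(p_j^{1-q}).
\]
Since $H_q$ is nonincreasing in $q$, these two bounds give $H_q(A_j)=(\frac12+o(1))\log N_j$ for every $0<q\le\infty$.

Since $\beta_j\ge1/(2N_j)\ge2\theta_j$, we have $\overline{B_j}\approx\beta_j$ pointwise. Thus $\max\overline{B_j}\approx N_j^{-1/4}$, and for fixed $1<q<\infty$,
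\[
\sum_r\overline{B_j}(r)^q\approx N_j^{-q/4}+N_j^{1-q}.
\]
The first term dominates when $q\ge4/3$, so
\[
H_q(B_j)=\Bigl(\frac1{4(1-1/q)}+o(1)\Bigr)\log N_j\qquad\text{for }4/3\le q\le\infty.
\]
For $q\le4/3$ we have $H_{4/3}(\overline{B_j})\le H_q(\overline{B_j})\le\log N_j$, so $H_q(B_j)=(1+o(1))\log N_j$. Insert these estimates in Lemma \ref{digits}, use \eqref{scales}, and add over the $d$ independent coordinates.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\Sigma_j$ be the set of integers in $[-8R_j,8R_j]$ whose residue modulo $N_j$ lies in $S_j$. Then $\PP(X_j\notin\Sigma_j)\le\theta_j$. Define the compact set
\begin{equation}\label{setE}
E=\Bigl\{\sum_{j\ge1}\delta_jx_j:\ x_j\in\Sigma_j^d\Bigr\}.
\end{equation}
We have $\mu(E)\ge1-d\sum_j\theta_j\ge1-\epsilon$. By the Borel--Cantelli lemma, almost surely only finitely many digits fall outside the sets $\Sigma_j$. Hence $\bigcup_j(E+\delta_j\Z^d)$ has full $\mu$-measure.

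The number of partial sums of length $j$ in \eqref{setE} is at most
\[
\prod_{i\le j}\bigl((16L_i^2+1)(p_i+1)\bigr)^d=\delta_j^{-k+o(1)}.
\]
By \eqref{tail} and \eqref{scales}, $E$ has upper Minkowski dimension at most $k$. Its lower Minkowski dimension is at least $k$, because $\mu(E)>0$ and $D_\infty(\mu)=k$.

Now let $s<2k$. The grid cubes of side $\delta$ whose $\nu$-measure exceeds $\delta^s$ have total measure at most
\[
\delta^{-s/3}\sum_\Delta\nu(\Delta)^{4/3}=\delta^{(2k-s)/3+o(1)},
\]
where the sum runs over all grid cubes of side $\delta$. This is summable over dyadic $\delta$. Hence, for $\nu$-almost every $y$, all sufficiently small dyadic cubes containing $y$ have measure at most the $s$-th power of their side. By the mass distribution principle, every Borel set of positive $\nu$-measure has Hausdorff dimension at least $s$.
\end{proof}

\begin{proof}[Proof of (iii)]
Here $M_j=N_j$. Fix $1<q<4/3$. Let $W_j=Y^{(j)}/\delta_j$, with $W_0=0$, and let $\pi_j$ be the law of $W_j$ modulo $N_1\cdots N_j$. We have $W_j=N_jW_{j-1}+Y_j$. Conditionally on $Y_j\equiv r\bmod N_j$, the law of $(W_j-r)/N_j$ modulo $N_1\cdots N_{j-1}$ is an average of translates of $\pi_{j-1}$. By convexity,
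\[
\|\pi_j\|_q^q\le\|\overline{B_j}\|_q^q\,\|\pi_{j-1}\|_q^q.
\]
Separating the residue $0$ from the others gives
\[
N_j^{q-1}\|\overline{B_j}\|_q^q\le(1+N_j\theta_j)^q+O(N_j^{q-1-q/4})=1+O(N_j^{3q/4-1}).
\]
The errors are summable, so $\delta_j^{1-q}\|\pi_j\|_q^q$ is bounded.

Let $U$ be an independent uniform variable on $[0,1)$. The bounded quantity above is the $q$-th power of the $L^q$ norm of the density of $Y^{(j)}+\delta_jU$ modulo $1$. By weak compactness, $Y$ modulo $1$ has an $L^q$ density. This density dominates the law of $Y$ on each interval $[l,l+1)$, $l\in\Z$. Since $Y$ is bounded, it has an $L^q$ density, and so does the product measure $\nu$.
\end{proof}

\section{Proof of Theorem \ref{sets}}\label{finite}

\subsection{Removing the weights}

The measures above have unequal weights, and a point set cannot repeat a point. We replace each atom by a subset of a cyclic group. The use of fibers with constant cross-correlations is modeled on McFarland's difference sets \cite{M}. It requires the two measures to have the same list of weights, which we arrange by taking their product in both orders.

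\begin{lemma}\label{lift}
Let $\lambda,\zeta$ be finitely supported homometric probability measures on $\R^m$ with rational weights. There are an integer $\Lambda$ divisible by $3$ and finite sets $U,V\subset\R^m\times\R^m\times\Z_\Lambda$ of equal size such that:
\begin{enumerate}
\item[(i)] $U$ and $V$ have the same multiset of differences;
\item[(ii)] the first coordinate of a uniform point of $U$ has law $\lambda$, and that of $V$ has law $\zeta$;
\item[(iii)] $U$ and $V$ are invariant under translation by $(0,0,\Lambda/3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measures $\lambda\times\zeta$ and $\zeta\times\lambda$ are homometric. List the atoms of the first as $z_1,\dots,z_\ell$, with masses $w_i/W$, where $w_i\ge1$ and $W\ge2$ are integers. Let $z_i'$ be $z_i$ with its two components exchanged. Then $z_i'$ has mass $w_i/W$ for the second measure.

Let $\Lambda=3W^\ell$. Let $C_i$ consist of those $y\in\Z_\Lambda$ for which the coefficient of $W^{i-1}$ in the base $W$ expansion of $y\bmod W^\ell$ is less than $w_i$. Put
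\[
U=\bigcup_i\{z_i\}\times C_i,\qquad V=\bigcup_i\{z_i'\}\times C_i.
\]
Since $|C_i|=\Lambda w_i/W$ and $C_i+W^\ell=C_i$, the sizes agree and (ii) and (iii) hold.

Let $i<i'$ and $h\in\Z_\Lambda$. Whether $y+h\in C_i$ depends only on $y\bmod W^i$. For uniform $y$, this residue is independent of the digit that defines $C_{i'}$. Therefore
\[
|\{(y_1,y_2)\in C_i\times C_{i'}:y_1-y_2=h\}|=\Lambda w_iw_{i'}/W^2.
\]
By symmetry, this holds whenever $i\ne i'$. So if $z\ne0$, the element $(z,h)$ occurs as a difference in $U$ exactly
\[
\Lambda\sum_{z_i-z_{i'}=z}w_iw_{i'}/W^2
\]
times. By homometry, the count for $V$ is the same. If $z=0$, only the pairs with $i=i'$ contribute, and these are identical for $U$ and $V$.
\end{proof}

\subsection{Construction of the point sets}

Let $m=d-2$, and carry out the construction of Subsection \ref{construction} in $\R^m$, with $\kappa=k/m$. Identify $\R^m$ with $\R^m\times\{0\}\subset\R^m\times\mathbb C=\R^d$, and denote the set \eqref{setE} by $E_0$. All sets below lie in a fixed bounded region, so one similarity at the end places them in $[0,1]^d$.

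Let $\mu_j,\nu_j$ be the $m$-fold products of the laws of the partial sums $X^{(j)},Y^{(j)}$. They are homometric measures on $\delta_j\Z^m$ with rational weights. They are supported in a ball $\{|x|\le\rho\}$, with $\rho\ge1$ independent of $j$. Apply Lemma \ref{lift} to them to obtain $U_j,V_j,\Lambda_j$.

Regard $S_i$ as a subset of $\{0,\dots,N_i-1\}$. For $J>j$, to be chosen, put
\[
K=\Bigl\{\sum_{i=j+1}^J\delta_ix_i:\ x_i\in S_i^m\Bigr\}\subset[0,\delta_j)^m\cap\delta_J\Z^m,\qquad r=\frac{\delta_J}{4\rho}.
\]
Distinct digit strings give distinct points of $K$. For $(x,x',y)$ in $U_j$ or $V_j$, and $z\in K$, define
\[
\Phi(x,x',y,z)=\bigl(x+z+rx',\ re^{2\pi iy/\Lambda_j}\bigr)\in\R^m\times\mathbb C.
\]
If two quadruples have different $(x,z)$, then their sums $x+z$ are different points of $\delta_J\Z^m$, and their images are at least $\delta_J/2$ apart. If they differ only in $(x',y)$, their images are at least $r\min(\delta_j,4/\Lambda_j)$ apart. Thus $\Phi$ is injective, and its image is $c_j\delta_J$-separated with $c_j>0$ independent of $J$.

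Set
\[
n=n_j=|U_j||K|,\qquad P_n=\Phi(U_j\times K),\qquad Q_n=\Phi(V_j\times K).
\]
Choose $J=J(j)$ so large that $n_j$ is strictly increasing and
\begin{equation}\label{choice}
c_j\ge\delta_J^{1/j},\qquad |U_j|\le\delta_J^{-1/j}.
\end{equation}

\begin{proof}[Proof of (i)]
The distance between the images of two quadruples depends only on the difference of the quadruples. Since $U_j\times K$ and $V_j\times K$ have the same multiset of differences, $P_n$ and $Q_n$ have the same multiset of distances.

The covariance of the first $m$ coordinates is also determined by the multiset of differences. By Lemma \ref{lift}(iii), both $e^{2\pi iy/\Lambda_j}$ and its square have conditional mean zero given $(x,x',z)$. So, for both sets, the last two coordinates are uncorrelated with the others and have covariance $r^2/2$ times the identity.
\end{proof}

\begin{proof}[Proof of (ii)]
A uniform point of $P_n$ is within $O(\delta_j)$ of a point with law $\mu_j$. Hence $\mathcal P$ converges to $\mu$, and likewise $\mathcal Q$ converges to $\nu$.

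If $s>k$, then $I_s(\mu)=\infty$, because $D_2(\mu)=k$. For any $M>0$, truncating the kernel at height $M$ gives
\[
\liminf_n I_s(P_n)\ge\iint\min(M,|x-x'|^{-s})\,d\mu(x)d\mu(x'),
\]
since the diagonal contributes only $M/n$. Thus $I_s(P_n)\to\infty$.

Now let $s<s'<k$. A uniform point of $P_n$ can be coupled to lie within $O(\delta_J)$ of a vector with $m$ independent coordinates of the form $\sum_i\delta_iZ_i$. Here the $Z_i$ are independent, have law $A_i$ for $i\le j$, and are uniform on $S_i$ for $i>j$. In either case $H_\infty(Z_i)\ge\log(p_i/2)$. By Lemma \ref{digits} and \eqref{scales}, every ball of radius $\delta\ge\delta_J$ therefore contains at most $C\delta^{s'}n$ points of $P_n$, with $C$ independent of $j$.

Summing dyadically, the pairs at distance at least $\delta_J$ contribute $O(1)$ to $I_s(P_n)$. By \eqref{choice}, the remaining pairs contribute at most $C\delta_J^{s'-s(1+1/j)}$, which tends to zero. Hence $\dim_{\mathcal H}(\mathcal P)=k$, and (i) gives the same value for $\mathcal Q$.
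\end{proof}

\begin{proof}[Proof of (iii)]
Call a point $\Phi(x,x',y,z)$ of $P_n$ \emph{good} if $x=\sum_{i\le j}\delta_ix_i$ for some $x_i\in\Sigma_i^m$. By Lemma \ref{lift}(ii), the proportion of good points is at least $1-m\sum_i\theta_i\ge1-\epsilon$. Continuing the expansion of $x+z$ with digits from $S_i^m$ shows that every good point is within $O(\delta_J)$ of $E_0$. Thus the union $E$ of $E_0$ and the good points of all the sets $P_n$ is compact.

Fix $\gamma>0$, and let $\delta$ be small. The good points with $\delta_{J(j)}\le\delta$ lie in an $O(\delta)$-neighborhood of $E_0$, which can be covered by $O_\gamma(\delta^{-k-\gamma})$ balls of radius $\delta$. There are $O(\log(1/\delta))$ other indices $j$. For each of them, \eqref{scales} and \eqref{choice} give
\[
n_j\le\delta_J^{-1/j}\prod_{i\le J}(p_i+1)^m\le C_\gamma\delta_J^{-k-\gamma}\le C_\gamma\delta^{-k-\gamma}.
\]
Since $\gamma$ is arbitrary, $E$ has upper Minkowski dimension at most $k$. It contains $E_0$, so its Minkowski dimension is $k$.
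\end{proof}

\begin{proof}[Proof of (iv)]
For every $\eta>0$ we have $F_n\subset F^\eta$ for large $n$. Weak convergence gives $\limsup|Q_n\cap F_n|/n\le\nu(F^\eta)$. As $\eta\to0$, the right side tends to $\nu(F)$, which is zero by Theorem \ref{measures}(ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} M. Baake and U. Grimm, \emph{Kinematic diffraction is insufficient to distinguish order from disorder}, Phys. Rev. B 79 (2009), 020203; arXiv:0810.5750.

\bibitem{B} L. Betti, I. Chio, J. Fleischman, A. Iosevich, F. Iulianelli, S. Kirila, M. Martino, A. Mayeli, S. Pack, Z. Sheng, C. Taliancic, A. Thomas, N. Whybra, E. Wyman, U. Yildirim and K. Zhao, \emph{Fractal dimension, approximation and data sets}, arXiv:2209.12079.

\bibitem{HP} H. G. E. Hentschel and I. Procaccia, \emph{The infinite number of generalized dimensions of fractals and strange attractors}, Physica D 8 (1983), 435--444.

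\bibitem{IRU} A. Iosevich, M. Rudnev and I. Uriarte-Tuero, \emph{Theory of dimension for large discrete sets and applications}, arXiv:0707.1322.

\bibitem{JST} Y. Jiao, F. H. Stillinger and S. Torquato, \emph{Geometrical ambiguity of pair statistics. I. Point configurations}, arXiv:0908.1366.

\bibitem{M} R. L. McFarland, \emph{A family of difference sets in non-cyclic groups}, J. Combin. Theory Ser. A 15 (1973), 1--10.

\bibitem{N} H. S. Nathan, \emph{Limits of discrete energy of families of increasing sets}, arXiv:2504.11302.

\bibitem{P} A. L. Patterson, \emph{Ambiguities in the X-ray analysis of crystal structures}, Phys. Rev. 65 (1944), 195--201.

\bibitem{RS} J. Rosenblatt and P. D. Seymour, \emph{The structure of homometric sets}, SIAM J. Algebraic Discrete Methods 3 (1982), 343--350.

\bibitem{S} J. Singer, \emph{A theorem in finite projective geometry and some applications to number theory}, Trans. Amer. Math. Soc. 43 (1938), 377--385.

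\bibitem{T} T. Tao, \emph{Sumset and inverse sumset theory for Shannon entropy}, Combin. Probab. Comput. 19 (2010), 603--639.

\end{thebibliography}

\end{document}
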